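# A short proof for the nucleolus of the network disconnection game

Claude

*Autonomous unpublished manuscript*

**Abstract.** The network disconnection game is played on the arcs of a directed graph with $n$ nodes, $m$ arcs and at least one $st$-path. A coalition is worth the largest number of disjoint $st$-cuts that it contains. Baïou and Barahona proved that the nucleolus can be computed in $O(m^3n\log(n^2/m))$ time. We give a short proof that uses no sequence of linear programs. The nucleolus is the only unit flow on the shortest $st$-paths in which every arc is a heaviest arc of some directed cut. A four-step algorithm builds this flow in $O(m^2n^2\log(n^2/m))$ time.

## 1. Introduction

Let $G=(V,A)$ be a directed graph containing a path from a node $s$ to a node $t$. In the Network Disconnection Game of Baïou and Barahona [1] each arc is a player who may set up a checkpoint, and a coalition is worth the maximum number of disjoint $st$-cuts that it contains. The nucleolus of this game ranks the checkpoints. The main result of [1], its Theorem 8, is that the nucleolus can be found combinatorially in $O(m^3n\log(n^2/m))$ time. A later version of that work is [2]; our comparisons refer to [1].

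The proof in [1] follows the classical sequence of linear programs for the nucleolus [8], keeping track of the coalitions whose payoff has become fixed. Two lemmas reduce each program to a flow problem with some arcs fixed. This is transformed into a parametric supply and demand problem and solved by Newton's method. The same sequence of programs underlies recent algorithms for flow games with public arcs [10] and for transversal games [9].

We replace this chain of reductions by one condition on the answer: *every arc is a heaviest arc of some directed cut*. A direct comparison shows that a flow with this property beats every other allocation. To produce such a flow we only have to keep the weight of each directed cut at most one. Flow conservation is never imposed, and follows at the end. The only results we use without proof are the max-flow min-cut theorem and the running time of a maximum flow algorithm.

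Several ingredients are borrowed. The description of the core, the splitting of a coalition into cuts and single arcs, and the use of Newton's method for this game are from [1]; we prove what we need of them. Our condition is the bottleneck condition of max-min fairness, and our outer loop is the associated progressive filling procedure [3, 12], with directed cuts in the role of links. The inner loop is the Newton–Dinkelbach iteration [4, 13], and Lemma 1 is the classical minimum flow construction [5]. For lexicographically optimal flows in other settings see Megiddo [11] and Frank and Murota [6]. Our better time bound comes only from a closer count of the rounds.

Section 2 contains the facts about flows. Section 3 treats the core and the nucleolus. For completeness, Section 4 gives a direct verification of the theorem of [1] on a zero-sum game.

## 2. Preliminaries

Let $n=|V|$, $m=|A|$ and $s\ne t$. We assume that an $st$-path exists, since otherwise the empty set is an $st$-cut and the game degenerates. Isolated nodes do not affect the game and are discarded, so $n\le 2m$.

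For $U\subseteq V$, the sets of arcs leaving and entering $U$ are $\delta^+(U)$ and $\delta^-(U)$. If $s\in U$ and $t\notin U$, then $\delta^+(U)$ is an *$st$-cut*. We write $x(S)=\sum_{a\in S}x(a)$. A *flow* is a nonnegative vector on the arcs that is conserved at every node other than $s$ and $t$. Its *value* is the net amount leaving $s$, and a *unit flow* has value one. Adding the conservation equations shows that a flow $z$ of value $\alpha$ satisfies

$$z(\delta^+(U))=\alpha+z(\delta^-(U))\qquad\text{whenever } s\in U,\ t\notin U. \tag{1}$$

The max-flow min-cut theorem [5] states that, under nonnegative capacities, the maximum value of a flow equals the minimum capacity of an $st$-cut. If this value is finite, it is attained by a nonnegative combination of incidence vectors of $st$-paths. A maximum flow and a minimum cut can be found in $O(nm\log(n^2/m))$ time [7]. As usual, time counts arithmetic operations, and the logarithm is taken to be at least one.

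### 2.1. Shortest paths and directed cuts

Let $d(u)$ be the distance from $s$ to $u$, counted in arcs. Put $k=d(t)$ and $U_i=\{u : d(u)\le i\}$ for $0\le i<k$. An arc leaving $U_i$ has its tail at distance exactly $i$, so the $k$ cuts $\delta^+(U_i)$ are pairwise disjoint.

Let $H=(W,E)$ be the union of all shortest $st$-paths. It is found by breadth-first search from $s$ and towards $t$. Vectors on $E$ are extended to $A$ by zero. A *dicut* is the set of arcs of $H$ leaving a set $U\subset W$ such that $s\in U$, $t\notin U$, and no arc of $H$ enters $U$. By (1),

$$z(C)=\alpha\qquad\text{for every dicut } C \text{ and every flow } z \text{ in } H \text{ of value }\alpha. \tag{2}$$

Along each arc of $H$ the distance grows by one. Hence the $k$ sets $E\cap\delta^+(U_i)$ are dicuts and partition $E$. We call them *layers*.

### 2.2. Minimum flows

**Lemma 1.** *Given $w\in\mathbb R_+^E$, one can find in $O(nm\log(n^2/m))$ time a dicut $C$ maximizing $w(C)$, and a flow $z\ge w$ in $H$ of value $w(C)$.*

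*Proof.* For each $a\in E$, send $w(a)$ units along a shortest $st$-path through $a$. In $O(nm)$ time this gives a flow $f\ge w$ in $H$, of value $M$ say. Give each $a\in E$ capacity $f(a)-w(a)$, and add a reverse arc $\bar a$ of infinite capacity. The cuts of finite capacity are exactly the dicuts, and by (2) a dicut $C$ has capacity $M-w(C)$. So a minimum cut is a dicut $C$ of maximum weight, and a maximum flow $g$ has value $M-w(C)$. Take $z(a)=f(a)-g(a)+g(\bar a)$. $\square$

## 3. The cooperative game

For $S\subseteq A$, let $\mathbf v(S)$ be the maximum number of pairwise disjoint $st$-cuts contained in $S$. An *allocation* is a vector $x\in\mathbb R^A$ with $x(A)=\mathbf v(A)$. The *excess* of $S$ is $e(x,S)=x(S)-\mathbf v(S)$, and $\theta(x)$ lists the excesses of all coalitions in nondecreasing order. The *core* consists of the allocations with no negative excess. The *nucleolus* [14] is the allocation that maximizes $\theta$ lexicographically. Our maximizer will lie in the core, so it makes no difference whether allocations are required to be individually rational.

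### 3.1. The core

For each coalition $S$, fix disjoint $st$-cuts $\delta^+(X_1),\dots,\delta^+(X_q)$ in $S$ with $q=\mathbf v(S)$, and let $R$ be the rest of $S$. By (1), every unit flow $z$ satisfies

$$e(z,S)=z(R)+z(\delta^-(X_1))+\dots+z(\delta^-(X_q)). \tag{3}$$

Thus the excess of $S$ is a sum of entries of $z$, and the arcs appearing in the sum do not depend on $z$.

**Lemma 2.** *The core is the set of unit flows in $H$.*

*Proof.* The $k$ cuts $\delta^+(U_i)$ are disjoint, and every $st$-cut meets a fixed path with $k$ arcs. So $\mathbf v(A)=k$. A unit flow in $H$ has weight one on each of the $k$ layers, so it is an allocation. By (3) it is in the core.

Conversely, let $y$ be in the core. Then $y\ge0$, and $y(C)\ge1$ for every $st$-cut $C$. By the max-flow min-cut theorem, $y\ge z$ for some convex combination $z$ of incidence vectors of $st$-paths. Now $k=y(A)\ge z(A)\ge k$. Hence $y=z$, and all the paths used are shortest. $\square$

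In particular the core is nonempty, and membership can be tested in linear time.

### 3.2. The nucleolus

We say that $x\in\mathbb R^E$ has the *bottleneck property* if every arc $a\in E$ lies in a dicut $C$ such that $x(b)\le x(a)$ for all $b\in C$.

**Lemma 3.** *If $x$ is a unit flow in $H$ with the bottleneck property, then $\theta(x)$ is lexicographically larger than $\theta(y)$ for every allocation $y\ne x$.*

*Proof.* Since $x$ is in the core, this is clear when $y$ has a negative excess. So by Lemma 2 we may assume that $y$ is a unit flow in $H$. Among the arcs where $x$ and $y$ differ, choose $a$ with $\mu=x(a)$ smallest.

If $e(x,S)<\mu$, then the sum (3) for $S$ involves no arc where $x$ and $y$ differ. So every coalition whose excess under $x$ is below $\mu$ has the same excess under $y$.

Let $C$ be a dicut in which $a$ is a heaviest arc for $x$. We have $x(C)=y(C)=1$ and $x(a)\ne y(a)$, so some $b\in C$ satisfies $y(b)<x(b)\le\mu$. The coalition $\{b\}$ has different excesses under $x$ and $y$, so it is not one of the coalitions above. Yet $e(y,\{b\})\le y(b)<\mu$.

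Therefore the entries of $\theta(y)$ below $\mu$ include those of $\theta(x)$, with multiplicity, and at least one more. It follows that $\theta(y)$ is lexicographically smaller. $\square$

It remains to construct such a flow. In the following algorithm, $F$ is the set of arcs whose value may still change.

**Filling Algorithm**

**Step 0.** Set $x=0$ and $F=E$.

**Step 1.** Let $K$ be a layer that meets $F$.

**Step 2.** Give all arcs of $F$ the common value $\lambda=\dfrac{1-x(K\setminus F)}{|K\cap F|}$, so that $x(K)=1$.

**Step 3.** Find a dicut $C$ maximizing $x(C)$. If $x(C)>1$, set $K\leftarrow C$ and go to Step 2.

**Step 4.** Set $F\leftarrow F\setminus K$. If $F\neq\emptyset$ go to Step 1; otherwise stop.

A *round* runs from Step 1 to the next execution of Step 4.

**Lemma 4.** *The algorithm executes Step 3 at most $(n-1)(m+1)$ times, and returns a unit flow in $H$ with the bottleneck property.*

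*Proof.* We first show that the following holds at the start of every round, and again when the round reaches Step 4:

$$x\ge0,\quad x(C)\le1 \text{ for every dicut } C,\quad\text{and every arc of } F \text{ carries the largest entry of } x. \tag{4}$$

This is true for $x=0$. Suppose a round starts with a vector $\bar x$ satisfying (4), with value $\bar\lambda$ on $F$. Throughout the round, every dicut $C$ has

$$x(C)=\bar x(C)+(\lambda-\bar\lambda)\,|C\cap F|. \tag{5}$$

So a dicut with $x(C)>1$ meets $F$, and Step 2 never divides by zero. Since $\bar x(K)\le1=x(K)$ after Step 2, we always have $\lambda\ge\bar\lambda$. Together with the test in Step 3, this gives (4) when Step 4 is reached. Shrinking $F$ preserves (4).

*Number of steps.* Suppose two consecutive executions of Step 3 in a round, at vectors $x$ and $x'$, find dicuts $C$ and $C'$ of weight greater than one. Then $x(C)\ge x(C')$ and $x'(C)=1<x'(C')$. So in passing from $x$ to $x'$ the value $\lambda$ drops, and $C$ loses more weight than $C'$. By (5), $|C\cap F|>|C'\cap F|$. Hence a round executes Step 3 at most $m+1$ times.

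In Step 4 the dicut $K$ meets $F$, and afterwards no arc of $F$ joins the two sides of $K$. So each round increases the number of weakly connected components of $(W,F)$, and there are at most $n-1$ rounds.

*The output.* At the end, a heaviest dicut has weight one, so Lemma 1 gives a unit flow $z\ge x$ in $H$. Take any $a\in E$, and let $K$ be the dicut with which $a$ was removed from $F$. At that moment $x(K)=1$, and by (4) the arc $a$ was a heaviest arc of $K$. No value on $K$ changes afterwards, so both facts hold for the output. This proves the bottleneck property. Also $z\ge x$ and $z(K)=1=x(K)$ force $z(a)=x(a)$. Thus $x=z$ is a unit flow. $\square$

**Theorem 5.** *If $G$ has an $st$-path, the nucleolus of the Network Disconnection Game is the unique unit flow in $H$ with the bottleneck property. It can be computed in $O(m^2n^2\log(n^2/m))$ time, and hence in $O(m^3n\log(n^2/m))$ time.*

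*Proof.* By Lemma 4 such a flow exists, and by Lemma 3 any such flow is the unique maximizer of $\theta$. The algorithm makes $O(nm)$ calls to Lemma 1, and these dominate its running time. The second bound follows from $n\le2m$. $\square$

The values of $x$ stay short. If round $i$ removes $q_i$ arcs from $F$, the values fixed in the first $j$ rounds have common denominator $q_1\cdots q_j\le 2^{q_1+\dots+q_j}\le2^m$. A trial value in Step 2 needs one further factor of at most $m$.

## 4. The zero-sum game

In the other game of [1], an attacker picks an $st$-cut and an inspector picks an arc $a$. If $a$ lies in the cut, the attacker is detected with probability $p_a$, where $0<p_a\le1$. The optimal strategies found in [1, Theorem 1] can be checked by the usual random threshold argument. Let $\ell(u)$ be the distance from $s$ to $u$ under the lengths $1/p_a$, and let $L=\ell(t)$.

**Theorem 6.** *If $G$ has an $st$-path, the game has value $1/L$, and one shortest path computation gives optimal strategies for both players.*

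*Proof.* The inspector fixes an $st$-path of length $L$ and picks its arc $a$ with probability $1/(p_aL)$. Every $st$-cut contains an arc of this path, so the detection probability is at least $1/L$.

The attacker draws $r$ uniformly from $[0,L)$ and picks $\delta^+(\{u:\ell(u)\le r\})$. This is a distribution on fewer than $n$ cuts. An arc $a=(u,v)$ is in the cut only if $\ell(u)\le r<\ell(u)+1/p_a$, which has probability at most $1/(p_aL)$. So the detection probability is at most $1/L$. $\square$
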